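# The Sharp Chaining Bound for Online Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $1+o(1)$, the largest minimax regret of online square-loss regression over all function classes with a prescribed entropy. Entropy is measured in the sup norm by nested partitions and may grow at any rate. The answer is a self-consistent version of Dudley's integral, which sharpens the bound of Gaillard and Gerchinovitz (2015) and remains exact when their integral diverges. An explicit forecaster attains it without knowing the horizon, and the matching lower bound holds already for i.i.d. data. For entropy $1/\varepsilon$ the regret is asymptotic to $(5.89\ldots)\,T^{1/3}$, where the constant comes from the first zero of the Airy function. For ordinary covering numbers, the same formula is correct within a factor $e$.

## 1 Introduction

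At each round $t$ of online regression, a forecaster sees an input $x_t\in\mathcal X$, outputs $\hat y_t\in\mathbb R$, and then sees $y_t\in[-B,B]$. The sequence is arbitrary. The regret against a class $\mathcal F$ of functions from $\mathcal X$ to $[-B,B]$ is
$$
\mathrm{Reg}_T(\mathcal F)=\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\bigl(y_t-f(x_t)\bigr)^2 .
$$
We write $V_T(\mathcal F)$ for its minimax value. By rescaling, we take $B=1$ throughout.

Gaillard and Gerchinovitz (2015, Theorem 2) constructed a chaining forecaster for which
$$
\mathrm{Reg}_T(\mathcal F)\le 5+50\log\mathcal N_\infty(\mathcal F,\gamma)+120\sqrt T\int_0^{\gamma/2}\sqrt{\log\mathcal N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon , \tag{1}
$$
where $\mathcal N_\infty$ is the covering number in the sup norm and $\gamma\in(1/T,1)$ is a parameter. This gives the right order of growth in many cases. We ask for the best bound that an entropy assumption implies, including its constant.

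Let
$$
\psi(u)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)
$$
be the relative entropy of a sign with mean $u$ from a fair sign. Given $H:(0,\infty)\to[0,\infty)$, call a measurable function $u:(0,\infty)\to[0,1]$ *admissible for $H$* if
$$
\psi\bigl(u(\varepsilon)\bigr)+\int_\varepsilon^\infty u\;\le\;\frac{H(\varepsilon)}T\qquad\text{for all }\varepsilon>0, \tag{2}
$$
and set
$$
\Psi_T(H)=\sup\Bigl\{2T\int_0^\infty u:\ u\text{ admissible for }H\Bigr\}.
$$
Our main result (Theorems 5 and 7) is that, for every unbounded, nonincreasing, right-continuous $H$,
$$
\sup\bigl\{V_T(\mathcal F):\ \mathcal F\text{ has nested entropy at most }H\bigr\}=(1+o(1))\,\Psi_T(H)\qquad(T\to\infty). \tag{3}
$$
The supremum ranges over all input spaces. Nested entropy is the $\varepsilon$-entropy of Kolmogorov and Tikhomirov (1961), with the partitions at different scales required to refine one another. It agrees with $\log\mathcal N_\infty$ up to constant factors in $\varepsilon$ (Section 1.4).

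The standard growth rates give the following values, computed in Appendix A.4.

| $H(\varepsilon)$ as $\varepsilon\to0$ | Asymptotic value of $\Psi_T(H)$ |
|---|---|
| $A\log^q(1/\varepsilon)$, $q>0$ | $2A\,(\frac12\log T)^q$ |
| $A\varepsilon^{-p}$, $0<p<2$ | $c_p\,(2A)^{2/(p+2)}\,T^{p/(p+2)}$ |
| $A\varepsilon^{-2}$ | $\sqrt{AT/2}\,\log T$ |
| $A\varepsilon^{-p}$, $p>2$ | $2A^{1/p}\,T^{1-1/p}\int_0^1\psi(u)^{-1/p}\,du$ |

Here $c_p=\sup\{2\int_0^\infty z:\ z\ge0,\ z(s)^2+2\int_s^\infty z\le s^{-p}\text{ for all }s>0\}$. For $p=1$ we have $c_1=4^{1/3}\alpha$, where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.

Thus, for $H(\varepsilon)=A/\varepsilon$, the exact coefficient of $(A^2T)^{1/3}$ is $5.89\ldots$ If only $\log\mathcal N_\infty\le H$ is assumed, we show that the worst-case coefficient lies between $5.89$ and $11.5$. The bound (1) gives about $213$, and the refined constants in Remark 2 of the same paper give about $63$.

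The result has three limits. It concerns the worst class with a given entropy, and a particular class may be easier. For ordinary covering numbers we obtain the exact constant when $H$ varies slowly, but in general only its value within a factor $e$. Finally, like the forecaster behind (1), ours is not computationally efficient.

### 1.1 Why a two-term bound cannot be sharp

In (2), $u(\varepsilon)$ plays the role of the average correlation between the residuals and the increments of a chain at scale $\varepsilon$. The entropy $H(\varepsilon)$ has to pay for two things: $T\psi(u(\varepsilon))$ for this correlation, and half of the regret already accumulated at coarser scales.

Keeping only the second cost at one scale $\gamma$, and only the first cost below $\gamma$, gives
$$
\Psi_T(H)\le 2H(\gamma)+2\int_0^\gamma\min\bigl\{\sqrt{2TH(\varepsilon)},\,T\bigr\}\,d\varepsilon . \tag{4}
$$
The first and third rows of the table show that neither leading constant in (4) can be lowered. Yet for $H(\varepsilon)=A/\varepsilon$, the best $\gamma$ gives the coefficient $7.56$ instead of $5.89$. A sharp bound must therefore charge both costs at every scale.

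### 1.2 Constructing a forecaster by extrapolation

Let $a$ and $b$ be the predictions of two consecutive elements of a chain. For $\beta\in(0,1]$, extend the step from $a$ to $b$ as far as $g=a+(b-a)/\beta$. Then, for every $y$,
$$
(y-b)^2=(1-\beta)(y-a)^2+\beta(y-g)^2-\frac{1-\beta}{\beta}(b-a)^2 . \tag{5}
$$
A forecaster that competes with $a$ and $g$ therefore competes with $b$. It pays only a fraction $\beta$ of its regret against $g$, and its regret against $a$ is discounted by $1-\beta$. This discount produces the integral in (2).

We accordingly run one Aggregating Algorithm on the extrapolated experts of all scales together. A second ingredient is needed only at scales whose entropy is comparable to $T$, where $\psi(u)$ is no longer close to $u^2/2$.

### 1.3 Comparison with earlier work and main contributions

**Regret bounds from entropy.** Vovk (2006) aggregated a single net, which gives $T^{p/(p+1)}$ for entropy $\varepsilon^{-p}$. Rakhlin and Sridharan (2014) found the optimal exponents through a minimax analysis. They use sequential entropy, which can be much smaller than metric entropy for a particular class. Block et al. (2021) and Jia et al. (2025) refine the associated complexity measures and lower bounds.

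Chaining forecasters go back to Cesa-Bianchi and Lugosi (1999). After Gaillard and Gerchinovitz (2015), they were developed by Cesa-Bianchi et al. (2017) and Liautaud et al. (2025), among others. These nonparametric bounds are tight at best up to constants. Exact constants are classical for finite classes (Haussler et al., 1998) and for linear regression (Vovk, 2001). For the related problem of Gaussian suprema, Khribch and Chérief-Abdellatif (2026) give two-sided bounds within a factor $2\sqrt2$. We know of no earlier asymptotically exact regret bound under a polynomial entropy assumption.

**Origins of the techniques.** The division into low-scale and high-scale aggregation comes from Gaillard and Gerchinovitz (2015). Writing a chain as a convex combination of rescaled increments is the idea behind the convex hull form of the majorizing measure theorem (Talagrand, 2014). The variance identity (5) also underlies $Q$-aggregation (Dai et al., 2012). Lemma 4 is an off-center version of a classical forecaster for the absolute loss (Cesa-Bianchi et al., 1997).

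Our lower bound uses a random tree code, as in the generalized random energy model (Derrida, 1985) and in successive refinement (Equitz and Cover, 1991). We analyze it by soft covering (Wyner, 1975; Cuff, 2013; Hou and Kramer, 2013). Nets are converted into nested partitions by doubling arguments familiar from hierarchical clustering (Dasgupta and Long, 2005).

**Main contributions and outline.** Section 2 constructs the forecaster and proves the upper bound in (3). It also gives a version of (1) with smaller constants at every horizon. Section 3 constructs one class that attains (3) as $T\to\infty$. Auxiliary proofs are in the appendix.

### 1.4 Definitions and basic properties

As in (1), $\mathcal N_\infty(\mathcal F,\varepsilon)$ is the least size of an $\varepsilon$-net contained in $\mathcal F$. A *profile* is a nonincreasing right-continuous function $H:(0,\infty)\to[0,\infty)$ with $H(\varepsilon)\to\infty$ as $\varepsilon\to0$.

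The class $\mathcal F$ has *nested entropy at most $H$* if it has partitions $\mathcal P_\varepsilon$, $\varepsilon>0$, such that:

- each cell of $\mathcal P_\varepsilon$ has sup-norm diameter at most $2\varepsilon$;
- $\log\operatorname{card}\mathcal P_\varepsilon\le H(\varepsilon)$;
- $\mathcal P_\varepsilon$ refines $\mathcal P_{\varepsilon'}$ whenever $\varepsilon<\varepsilon'$.

This implies $\log\mathcal N_\infty(\mathcal F,2\varepsilon)\le H(\varepsilon)$. Conversely, $\log\mathcal N_\infty(\mathcal F,\cdot)\le H$ implies nested entropy at most $H(\cdot/4)$; see Appendix A.3.

On $[-1,1]$ we have $\psi(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$. Hence
$$
\chi(u):=\psi(u)-u^2/2\quad\text{is even and convex, and}\quad 0\le\chi(u)\le u^4/2 . \tag{6}
$$
For $s\ge0$, set $\psi^{-1}(s)=\max\{u\in[0,1]:\psi(u)\le s\}$. This equals $1$ when $s\ge\log2$.

**Lemma 1.** *The functional $\Psi_T$ is nondecreasing and concave in $H$, and it satisfies (4). For $c\ge1$ and $c'\ge0$,*
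$$\Psi_T(cH+c')\le c\,\Psi_T(H)+2c'.$$
*If $H$ is a profile, then $\Psi_T(H)\to\infty$ as $T\to\infty$.*

The proof is in Appendix A.1.

## 2 The Extrapolated Chaining Forecaster

We first describe two subroutines and then combine them. An *expert* is any rule that outputs a real number at round $t$, as a function of $x_t$ and the past.

### 2.1 Preliminary: aggregating extrapolated experts

We use the following guarantee for the Aggregating Algorithm (Vovk, 2001). Take countably many experts $g$, with prior weights $\pi_g>0$ of sum at most one. Let $\bar g_t$ be the prediction of $g$ clipped to $[-1,1]$, and let $w_{g,t}=\pi_g\exp(-\frac12\sum_{s<t}(y_s-\bar g_s)^2)$. Predict
$$
\hat y_t=\frac12\log\frac{\sum_g w_{g,t}\,e^{-(1-\bar g_t)^2/2}}{\sum_g w_{g,t}\,e^{-(1+\bar g_t)^2/2}} .
$$
Then, for all outcomes in $[-1,1]$, all $n$ and all $g$,
$$
R_n(g):=\sum_{t=1}^n\bigl[(y_t-\hat y_t)^2-(y_t-g_t)^2\bigr]\le2\log(1/\pi_g). \tag{7}
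$$

Consider a forest with levels $j_0,\dots,m$ and $N_j$ nodes at level $j$. Each node $v$ carries an expert $\varphi_v$. A node $v$ of level $j>j_0$ has a parent $v^-$, and we assume that $|\varphi_{v,t}-\varphi_{v^-,t}|\le\Delta_j$ for all $t$.

Fix $T$ and numbers $h_{j_0}<\dots<h_m$ with $\sum_jN_je^{-h_j/2}\le1$. Set $\rho_{j_0}=h_{j_0}$ and, for $j>j_0$,
$$
s_j=\sqrt{h_j-\rho_{j-1}},\qquad \beta_j=\min\Bigl\{1,\frac{\sqrt T\Delta_j}{s_j}\Bigr\},\qquad \rho_j=h_j-\bigl(s_j-\sqrt T\Delta_j\bigr)_+^2 . \tag{8}
$$
The *extrapolated expert* of a node $v$ of level $j$ is
$$g_v=\varphi_{v^-}+(\varphi_v-\varphi_{v^-})/\beta_j .$$
If $v$ is a root or $\Delta_j=0$, we take $g_v=\varphi_v$.

**Proposition 2.** *Run the Aggregating Algorithm on the experts $g_v$, with prior weight $e^{-h_j/2}$ for each node of level $j$. Then $R_n(\varphi_v)\le\rho_j$ for every node $v$ of level $j$ and every $n\le T$.*

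**Proof.** We use induction on $j$. For roots, and when $\beta_j=1$, we have $g_v=\varphi_v$ and $\rho_j=h_j$, so the claim is (7). If $\Delta_j=0$, then $\varphi_v=\varphi_{v^-}$ and $\rho_j=\rho_{j-1}$. Otherwise put $\delta=\sqrt T\Delta_j$, so that $\beta_j=\delta/s_j$. Summing (5) over the rounds gives
$$
R_n(\varphi_v)\le(1-\beta_j)\rho_{j-1}+\beta_jh_j+\frac{1-\beta_j}{\beta_j}\delta^2=\rho_{j-1}+2s_j\delta-\delta^2=\rho_j .\qquad\blacksquare
$$

Applied to ordinary nets, this already improves every constant in (1). The proof is in Appendix A.2.

**Corollary 3.** *Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be totally bounded, and let $T\ge1$ and $\gamma>0$. The Aggregating Algorithm, run on a suitable finite set of extrapolated net points, satisfies*
$$
\mathrm{Reg}_T(\mathcal F)\le 2+2\log\mathcal N_\infty(\mathcal F,\gamma)+23\sqrt T\int_0^{\gamma/2}\sqrt{\log\mathcal N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon .
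$$

### 2.2 Preliminary: exponential weights for small increments

Let $j>0$. Suppose that at each round at most $e^j$ experts output values $\xi_{i,t}\in[-1,1]$, and that an offset $c_t\in[-1,1]$ is announced before $y_t$. Put $u=\psi^{-1}(j/T)$.

If $u=1$, output $\hat\xi_t=-c_t$. Otherwise let $\lambda=\operatorname{artanh}u$, take probability weights
$$w_{i,t}\propto\exp\Bigl(\lambda\sum_{s<t}\xi_{i,s}(y_s-c_s)\Bigr),$$
and output
$$
\hat\xi_t=\frac{\Phi_t(\lambda(1-c_t))-\Phi_t(-\lambda(1+c_t))}{2\lambda},\qquad\text{where }\Phi_t(z)=\log\sum_iw_{i,t}e^{z\xi_{i,t}} .
$$

**Lemma 4.** *We have $|\hat\xi_t|\le1$. For every $i$ and every $n\le T$,*
$$
\sum_{t=1}^n(\xi_{i,t}-\hat\xi_t)(y_t-c_t)\le T\,\psi^{-1}(j/T).
$$

**Proof.** If $u=1$, the inequality $|y-c|\le1-cy$ shows that each summand is at most $1-c_t^2$.

Suppose $u<1$, and drop the index $t$. Since $|\Phi'|\le1$, we have $|\hat\xi|\le1$. The convex function $y\mapsto\Phi(\lambda(y-c))$ lies below its chord on $[-1,1]$, so
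$$
\Phi(\lambda(y-c))\le\lambda\hat\xi\,(y-c)+\tfrac{1+c}2\Phi(\lambda(1-c))+\tfrac{1-c}2\Phi(-\lambda(1+c)).
$$
Let $\mu=\sum_iw_i\xi_i$. Convexity of the exponential gives $\Phi(z)\le\bar\Phi(z):=\log(\cosh z+\mu\sinh z)$. The derivative $\bar\Phi'$ is either constant or a translate of $\tanh$, so it increases by at most $2\tanh l$ on an interval of length $2l$. The last two terms in the display therefore sum to at most
$$
\int_0^\lambda\frac{1-c^2}2\Bigl[\bar\Phi'(l(1-c))-\bar\Phi'(-l(1+c))\Bigr]dl\le\log\cosh\lambda .
$$
The normalizing constants of the weights telescope, which gives
$$\sum_{t\le n}\Phi_t(\lambda(y_t-c_t))\ge\lambda\sum_{t\le n}\xi_{i,t}(y_t-c_t)-j.$$
The sum in the statement is thus at most $(j+T\log\cosh\lambda)/\lambda$. This equals $Tu$, because $j/T=\psi(u)=\lambda u-\log\cosh\lambda$. $\blacksquare$

### 2.3 The forecaster and its regret

Let $H$ be a profile, and let $\mathcal F$ have nested entropy at most $H$. Fix $\kappa\in(0,1/4]$ and set $h_j=2(1+\kappa)(j-1)$. Choose an integer $j_0\ge H(\kappa)$ so large that $\sum_{j\ge j_0}e^{j-h_j/2}\le1$. Define
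$$
r_j=\min\{\varepsilon>0:H(\varepsilon)\le j\}\quad(j\ge j_0),\qquad\Delta_j=r_{j-1}-r_j\quad(j>j_0).
$$
Then $r_{j_0}\le\kappa$ and $r_j\downarrow0$. The nodes of level $j$ are the cells of $\mathcal P_{r_j}$, and there are at most $e^j$ of them. The parent of a node is the cell of the previous level that contains it.

We attach a center $c_v:\mathcal X\to\mathbb R$ to each node. For a root $w$, let $c_w(x)$ be the midpoint of $\inf_{f\in w}f(x)$ and $\sup_{f\in w}f(x)$. For $v$ of level $j>j_0$, let $c_v(x)$ be the projection of $c_{v^-}(x)$ onto the interval
$$
\Bigl[\,\sup_{f\in v}f(x)-r_j,\ \inf_{f\in v}f(x)+r_j\Bigr].
$$
This interval is nonempty because $v$ has diameter at most $2r_j$. By induction, $c_{v^-}(x)$ lies in the same interval with $r_{j-1}$ in place of $r_j$. Hence
$$
\|f-c_v\|_\infty\le r_j\quad(f\in v),\qquad\|c_v-c_{v^-}\|_\infty\le\Delta_j . \tag{9}
$$
Put $\xi_v=(c_v-c_{v^-})/\Delta_j$, with $0/0=0$.

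> **Algorithm 1: Extrapolated Chaining.** Let $m=\lfloor\kappa T\rfloor$, and assume $m>j_0$. At each round $t$:
>
> 1. *Low-scale aggregation.* For every root $w$ and level $j>m$, run the rule of Section 2.2 with offset $c_w(x_t)$ and experts $\xi_v(x_t)$, where $v$ ranges over the level-$j$ descendants of $w$. Call its output $\hat\xi_{w,j,t}$, and set $\hat z_{w,t}=\sum_{j>m}\Delta_j\hat\xi_{w,j,t}$.
> 2. *High-scale aggregation.* Give each node $v$ of level at most $m$, with root $w$, the prediction $\varphi_{v,t}=c_v(x_t)+\hat z_{w,t}$. Output the forecast of Proposition 2 for this forest.

All levels $j\ge T\log2$ output $-c_w(x_t)$, so only finitely many weights are maintained.

**Theorem 5.** *Let $H$ be a profile, and let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ have nested entropy at most $H$.*

*(i) For each $\kappa\in(0,1/4]$, there are $C$ and $T_0$, depending only on $H$ and $\kappa$, such that for $T\ge T_0$ Algorithm 1 satisfies*
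$$
\max_{n\le T}\mathrm{Reg}_n(\mathcal F)\le(1+2\sqrt\kappa)(1+6\kappa)\,\Psi_T(H)+C .
$$

*(ii) An aggregate of copies of Algorithm 1, which does not know the horizon, satisfies*
$$\mathrm{Reg}_T(\mathcal F)\le(1+o(1))\,\Psi_T(H)$$
*on every sequence. The $o(1)$ term depends only on $H$ and $T$.*

Together with the lower bound of Section 3, this has the following consequence for the entropy used in (1). The proof is in Appendix A.3.

**Corollary 6.** *Let $H$ be a profile, and let $W_T(H)$ be the supremum of $V_T(\mathcal F)$ over all classes with $\log\mathcal N_\infty(\mathcal F,\cdot)\le H$. Then*
$$
(1-o(1))\,\Psi_T(H)\le W_T(H)\le(1+o(1))\min\bigl\{\Psi_T(eH),\ \Psi_T(H(\cdot/4))\bigr\}.
$$
*In particular, $W_T(H)\le(e+o(1))\Psi_T(H)$. If $H(\varepsilon/2)/H(\varepsilon)\to1$ as $\varepsilon\to0$, then $W_T(H)\sim\Psi_T(H)$.*

**Remark.** For $H(\varepsilon)=A\varepsilon^{-p}$, the ratio $\Psi_T(eH)/\Psi_T(H)$ tends to $e^{2/(p+2)}$ when $p\le2$, and to $e^{1/p}$ when $p\ge2$. It is below $2$ for all $p\ge1$.

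**Proof (of Theorem 5).** Fix $f\in\mathcal F$ and $n\le T$. Let $v_j$ be the node of level $j$ that contains $f$, and let $w=v_{j_0}$.

*Part 1: low-scale aggregation.* Write $\varphi_t=\varphi_{v_m,t}$, $f_t=f(x_t)$ and $c_t=c_w(x_t)$. By (9) and Lemma 4,
$$
f_t-\varphi_t=\sum_{j>m}\Delta_j\bigl(\xi_{v_j}(x_t)-\hat\xi_{w,j,t}\bigr),\qquad|f_t-\varphi_t|\le2r_m .
$$
Also $|c_t-f_t|\le r_{j_0}\le\kappa$ and $|c_t-\varphi_t|\le(r_{j_0}-r_m)+r_m\le\kappa$. Now
$$
(y_t-\varphi_t)^2-(y_t-f_t)^2=2(f_t-\varphi_t)(y_t-c_t)+(f_t-\varphi_t)(2c_t-\varphi_t-f_t).
$$
Summing over $t$ and applying Lemma 4 at each level gives
$$
\sum_{t\le n}\bigl[(y_t-\varphi_t)^2-(y_t-f_t)^2\bigr]\le2T\sum_{j>m}\Delta_j\,\psi^{-1}(j/T)+4\kappa Tr_m . \tag{10}
$$

*Part 2: high-scale aggregation.* A node and its parent share the shift $\hat z_{w,t}$. By (9), Proposition 2 therefore applies and gives $R_n(\varphi_{v_m})\le\rho_m$.

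*Part 3: comparison with $\Psi_T$.* Define $u=0$ on $[r_{j_0},\infty)$. For $\varepsilon\in[r_j,r_{j-1})$, define
$$
u(\varepsilon)=\begin{cases}\bigl(s_j/\sqrt T-(r_{j-1}-\varepsilon)\bigr)_+&\text{if }j_0<j\le m,\\[2pt] \psi^{-1}(j/T)&\text{if }j>m.\end{cases}
$$
On this interval $H(\varepsilon)>j-1$. Put $U=\int_0^\infty u$. We show that $u$ is admissible for $(1+6\kappa)H$ when $T$ is large.

For $j_0<j\le m$, direct integration gives $2T\int_\varepsilon^{r_{j-1}}u=s_j^2-Tu(\varepsilon)^2$. By (8), the whole interval thus contributes $\rho_j-\rho_{j-1}$ to $2TU$, and
$$
Tu(\varepsilon)^2+2T\int_\varepsilon^\infty u=h_j-h_{j_0}\le2(1+\kappa)H(\varepsilon). \tag{11}
$$
In particular, $u(\varepsilon)^2\le h_m/T\le4\kappa\le1$. Then (6) gives $\psi(u)\le(1+4\kappa)u^2/2$. Since $(1+4\kappa)(1+\kappa)\le1+6\kappa$, the constraint holds at these scales.

For each fixed $i>j_0$ and all large $T$, we have $U\le r_i+h_i/(2T)$. Hence $U\to0$, at a rate that depends only on $H$ and $\kappa$. Choose $T_0$ so that $m>j_0$ and $1+TU\le\kappa m$ for $T\ge T_0$. At the scales with $j>m$ we have $H(\varepsilon)>m$, and so
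$$
T\psi(u(\varepsilon))+T\int_\varepsilon^\infty u\le j+TU\le H(\varepsilon)+\kappa m\le(1+\kappa)H(\varepsilon).
$$
This proves admissibility, and Lemma 1 yields $2TU\le(1+6\kappa)\Psi_T(H)$.

On $(0,r_m)$ we have $u\ge\psi^{-1}(\kappa)\ge\sqrt\kappa$, so $4\kappa Tr_m\le4\sqrt\kappa\,TU$. Adding (10) to Part 2 now gives
$$
\mathrm{Reg}_n(\mathcal F)\le h_{j_0}+2TU+4\kappa Tr_m\le h_{j_0}+(1+2\sqrt\kappa)\,2TU .
$$
This proves (i).

*Part 4: unknown horizon.* Let $\kappa$ tend to zero slowly enough with $T$. By (i) and $\Psi_T(H)\to\infty$, for each large $T$ we obtain a forecaster $\mathcal A_T$ whose regret at all times up to $T$ is at most some $\bar R_T=(1+o(1))\Psi_T(H)$.

For an integer $k\ge1$, let $T(k)$ be the largest $T$ with $\bar R_T\le k$, if there is one. Run the Aggregating Algorithm on the forecasters $\mathcal A_{T(k)}$, continued arbitrarily after their horizons, with prior weights $1/(k(k+1))$. At time $T$, take $k=\lceil\bar R_T\rceil$. Then $T\le T(k)$, and (7) bounds the regret by
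$$k+2\log(k(k+1))=(1+o(1))\Psi_T(H).\qquad\blacksquare$$

## 3 A matching lower bound

### 3.1 Constructing an extremal class

Given a profile $H$, let $d(\varepsilon)=\max\{0,\lfloor H(\varepsilon)/\log2\rfloor-1\}$. Then
$$
2^{d(\varepsilon)+1}-1\le e^{H(\varepsilon)}\le2^{d(\varepsilon)+2}. \tag{12}
$$
Let $\mathcal X_H$ be the set of maps $x:\{0,1\}^{\mathbb N}\to[-1,1]$ with the following property: for every $\varepsilon>0$, we have $|x(\theta)-x(\theta')|\le2\varepsilon$ whenever $\theta$ and $\theta'$ share their first $d(\varepsilon)$ digits.

For a finite binary word $v$, let $f_v(x)$ be the midpoint of the infimum and the supremum of $x$ over the sequences that begin with $v$. Let $\mathcal F_H$ be the class of all the functions $f_v$.

At scale $\varepsilon$, group the words by their first $d(\varepsilon)$ digits, leaving shorter words as singletons. This gives nested partitions into at most $2^{d(\varepsilon)+1}-1$ cells of diameter at most $2\varepsilon$. Moreover, the words of length at most $d(\varepsilon)$ give an $\varepsilon$-net. By (12), both the nested entropy of $\mathcal F_H$ and $\log\mathcal N_\infty(\mathcal F_H,\cdot)$ are at most $H$.

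### 3.2 The regret on this class

**Theorem 7.** *For every profile $H$,*
$$V_T(\mathcal F_H)\ge(1-o(1))\,\Psi_T(H).$$
*More precisely, for every $T$ and every forecaster, there is a distribution on $\mathcal X_H\times\{-1,1\}$ under which i.i.d. data give at least this expected regret.*

We hide one branch of a random tree and bias the outcomes towards it. At every scale, the bias is slightly too weak for the forecaster to locate the branch.

**Proof.** Fix $T$ and $\kappa\in(0,1/4]$. Let $\tilde H(\varepsilon)=(1+\kappa)^{-4}d(\varepsilon)\log2$, and let $u$ be admissible for $\tilde H$. For an integer $K\ge1$, put $\delta=\kappa^2/(K+1)$ and $\varepsilon_k=(K+1-k)\delta$ for $0\le k\le K+1$. For $k\le K$, put $d_k=d(\varepsilon_k)$ and $q_k=\tilde H(\varepsilon_k)/T$. Both sequences are nondecreasing.

*Part 1: a discrete solution of (2).* Start from $G_0=\zeta_0=0$, and for $1\le k\le K$ define
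$$
a_k=\psi^{-1}(q_k-G_{k-1}),\qquad\zeta_k=(a_k-\delta)_+,\qquad G_k=G_{k-1}+\tfrac12(a_k^2-\zeta_k^2).
$$
Since $\chi$ is nondecreasing on $[0,1]$,
$$
\psi(\zeta_k)+G_k\le\psi(a_k)+G_{k-1}\le q_k . \tag{13}
$$
By induction, the recursion is well defined and $a_k\ge\zeta_{k-1}$.

Let $U_k=\int_{\varepsilon_k}^{\varepsilon_0}u$. We claim that $U_k-G_k\le\delta+k\delta^2/2$, and argue by induction.

- If $U_{k-1}<G_{k-1}$, then $U_k-G_k\le\delta$, because $u\le1$.
- Otherwise, (2) gives $u\le\psi^{-1}(q_k-U_{k-1})\le a_k$ on $[\varepsilon_k,\varepsilon_{k-1}]$. Since $G_k-G_{k-1}\ge\delta a_k-\delta^2/2$, the difference grows by at most $\delta^2/2$.

This proves the claim. Also, $\int_{\varepsilon_0}^\infty u\le H(\kappa^2)/T$ by (2), and $\int_0^{\varepsilon_K}u\le\delta$. Therefore
$$
G_K\ge\int_0^\infty u-\frac{H(\kappa^2)}T-3\delta . \tag{14}
$$

*Part 2: one branch.* Let $\xi_0=1,\xi_1,\dots,\xi_K$ be the Markov chain of signs with
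$$\mathbb E[\xi_k\mid\xi_{k-1}]=(\zeta_{k-1}/a_k)\,\xi_{k-1},$$
where $0/0=0$. Set $C_0=M_0=0$ and
$$
C_k=\sum_{i=1}^k(a_i-\zeta_i)\xi_i,\qquad M_k=C_k+\zeta_k\xi_k=C_{k-1}+a_k\xi_k .
$$
Then $|C_k|\le K\delta\le\kappa^2$. The sequence $(M_k)$ is a martingale whose $k$th increment has variance $a_k^2-\zeta_{k-1}^2$. Hence
$$\mathbb EM_k^2=a_k^2+2G_{k-1}=\zeta_k^2+2G_k .$$
The signs have nonnegative correlations, so $\mathbb E[C_k\xi_k]\ge0$. It follows that
$$
\mathbb EC_k^2\le2G_k,\qquad\mathbb E[2M_KC_K-C_K^2]=\mathbb EM_K^2-\zeta_K^2=2G_K . \tag{15}
$$

Let $b_k=(1-\kappa)M_k$, which lies in $(-1,1)$. It is the convex combination of $a_k\xi_k$ and $(1-\kappa)C_{k-1}/\kappa$ with weights $1-\kappa$ and $\kappa$. By (6),
$$\chi(b_k)\le\chi(a_k)+\frac{C_{k-1}^4}{2\kappa^3}\le\chi(a_k)+\frac\kappa2C_{k-1}^2 .$$
Together with (13) and (15), this gives
$$
\mathbb E\psi(b_k)\le\psi(a_k)+(1+\kappa)G_{k-1}\le(1+\kappa)q_k . \tag{16}
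$$

*Part 3: the data.* For $k=1,\dots,K$ in turn, draw a sign $\xi_k(v)$ for each word $v$ of length $d_k$. Given the earlier signs, these draws are independent. Each follows the transition of Part 2, started from the sign $\xi_{k-1}$ of the length-$d_{k-1}$ prefix of $v$.

Along any word or sequence $\theta$ of length at least $d_K$, we obtain a copy of the chain. It defines $C_k(\theta)$ and $b_k(\theta)$. Set $x(\theta)=(1-\kappa)C_K(\theta)$.

We check that $x\in\mathcal X_H$. Let $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$ with $0\le k\le K$. Two sequences that share $d(\varepsilon)\ge d_k$ digits also share $\xi_1,\dots,\xi_k$. Their values of $x$ thus differ by at most $2(K-k)\delta=2\varepsilon_{k+1}\le2\varepsilon$. For $\varepsilon>\varepsilon_0$, the bound $|x|\le\kappa^2$ suffices.

For a word $\theta$ of length $d_K$, let $P_\theta$ be the law of $T$ independent rounds of the following kind. Draw an array of signs as above, present the resulting input $x_t$, and draw $y_t\in\{-1,1\}$ with mean $b_{K,t}(\theta)$. Since $f_\theta(x_t)=(1-\kappa)C_{K,t}(\theta)$, (15) gives
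$$
\mathbb E_\theta\sum_{t\le T}\bigl[2y_tf_\theta(x_t)-f_\theta(x_t)^2\bigr]=2T(1-\kappa)^2G_K . \tag{17}
$$

*Part 4: the branch cannot be located.* Let $P$ be the uniform mixture of the laws $P_\theta$. Let $Q$ be the law with the same arrays and with independent fair outcomes. Put
$$\Lambda_k(\theta)=\prod_{t\le T}\bigl(1+y_tb_{k,t}(\theta)\bigr),$$
so that $dP/dQ=2^{-d_K}\sum_{\theta'}\Lambda_K(\theta')$.

Under $P_\theta$, condition on the outcomes and on all the signs along $\theta$. Suppose that the longest common prefix of $\theta'$ and $\theta$ has length $i$. The two branches then share their signs up to the index $k(i)$, defined as the largest $k\ge1$ with $d_k\le i$, or as $0$ if there is none. The remaining signs of $\theta'$ still follow the Markov chain, independently across rounds. By the martingale property, the conditional mean of $\Lambda_K(\theta')$ is $\Lambda_{k(i)}(\theta)$.

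Such words $\theta'$ make up a fraction at most $2^{-i}$ of all words. Jensen's inequality, applied twice, and subadditivity of $z\mapsto z^\kappa$ give
$$
\mathbb E_\theta\log\frac{dP}{dQ}\le\mathbb E_\theta\log\sum_{i=0}^{d_K}2^{-i}\Lambda_{k(i)}(\theta)\le\frac1\kappa\log\sum_{i=0}^{d_K}2^{-\kappa i}\,\mathbb E_\theta\bigl[\Lambda_{k(i)}(\theta)^\kappa\bigr]. \tag{18}
$$

For $|b|<1$ we have
$$
\tfrac12\bigl[(1+b)^{1+\kappa}+(1-b)^{1+\kappa}\bigr]\le1+\kappa(1+\kappa)^2\psi(b).
$$
Indeed, the two sides agree to first order at $0$, the second derivative of the left side is at most $\kappa(1+\kappa)2^\kappa\psi''(b)$, and $2^\kappa\le1+\kappa$.

Given the first $k$ signs along $\theta$, the outcome has mean $b_k$. The last inequality and (16) therefore yield
$$
\mathbb E_\theta\bigl[\Lambda_k(\theta)^\kappa\bigr]\le\exp\bigl(\kappa(1+\kappa)^3Tq_k\bigr)=2^{\kappa d_k/(1+\kappa)}\qquad(k\ge1).
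$$
Also $\Lambda_0=1$. Substituting in (18) and averaging over $\theta$, we obtain
$$
\mathrm{KL}(P\|Q)\le D_\kappa:=\frac1\kappa\log\sum_{i\ge0}2^{-\kappa^2i/(1+\kappa)}<\infty .
$$

*Part 5: conclusion.* Since $\cosh z\le e^{z^2/2}$, every forecaster satisfies
$$\mathbb E_Q\exp\sum_t(y_t\hat y_t-\hat y_t^2/2)\le1.$$
The inequality $\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z$ then gives $\mathbb E_P\sum_t(2y_t\hat y_t-\hat y_t^2)\le2D_\kappa$. By (17), the expected regret under some $P_\theta$ is at least $2T(1-\kappa)^2G_K-2D_\kappa$.

Apply (14), let $K\to\infty$, and take the supremum over $u$. The supremum of the expected regret over i.i.d. laws is then at least
$$
(1-\kappa)^2\,\Psi_T(\tilde H)-2H(\kappa^2)-2D_\kappa .
$$
By (12) and Lemma 1, $\Psi_T(H)\le(1+\kappa)^4\Psi_T(\tilde H)+4\log2$. Since $\Psi_T(H)\to\infty$ and $\kappa$ is arbitrary, the theorem follows. $\blacksquare$

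## Appendix A. Omitted proofs

### A.1 Proof of Lemma 1

Monotonicity is immediate. Concavity follows by averaging admissible functions, since $\psi$ is convex. By (2) and (6), an admissible $u$ satisfies $\int_\gamma^\infty u\le H(\gamma)/T$ and $u\le\min\{\sqrt{2H/T},1\}$. This gives (4).

Let $u$ be admissible for $cH+c'$. If $\int_0^\infty u\le c'/T$, there is nothing to prove. Otherwise choose $a\in(0,\infty]$ with $\int_a^\infty u=c'/T$. Since $\psi(u/c)\le\psi(u)/c$, the function $u\mathbf 1_{(0,a)}/c$ is admissible for $H$. This gives the stated inequality.

Finally, let $H$ be a profile, and fix $\gamma$ and $0<h<H(\gamma)$. The function $u=\frac h{T\gamma}\mathbf 1_{(0,\gamma]}$ has $\psi(u)=O(T^{-2})$, so it is admissible for large $T$. Thus $\liminf_T\Psi_T(H)\ge2h$, and $h$ can be arbitrarily large. $\blacksquare$

### A.2 Proof of Corollary 3

Write $\gamma_k=2^{-k}\gamma$ and $H_k=\log\mathcal N_\infty(\mathcal F,\gamma_k)$. The case of a single function is trivial. If $H_1=0$, halving $\gamma$ does not increase the claimed bound. We may therefore assume $H_1\ge\log2$.

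For $0\le k\le K$, let level $k$ be a minimal $\gamma_k$-net. The parent of a point is a nearest point of the previous net, so we can take $\Delta_k=\gamma_{k-1}$. Apply Proposition 2 with $h_k=2H_k+2(k+1)\log2$. By (8), $\rho_k-\rho_{k-1}\le2\Delta_k\sqrt{Th_k}$. Approximating $f$ by a point of the last net gives
$$
\mathrm{Reg}_T(\mathcal F)\le2H_0+2\log2+4T\gamma_K+2\sqrt{2T}\sum_{k\ge1}\gamma_{k-1}\sqrt{H_k+(k+1)\log2}.
$$
Choose $K$ so that $2\log2+4T\gamma_K\le2$. Since $H_k\ge\log2$ for $k\ge1$,
$$\sqrt{H_k+(k+1)\log2}\le\sqrt{H_k}+(\sqrt{k+2}-1)\sqrt{\log2}.$$
Jensen's inequality gives $\sum_{k\ge1}2^{-k}(\sqrt{k+2}-1)\le1$. The series in the regret bound is therefore at most
$$2\sum_{k\ge1}\gamma_{k-1}\sqrt{H_k}\le8\int_0^{\gamma/2}\sqrt{\log\mathcal N_\infty(\mathcal F,\varepsilon)}\,d\varepsilon .$$
The claim follows from $16\sqrt2<23$. $\blacksquare$

### A.3 Proof of Corollary 6

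The lower bound is Theorem 7. For the upper bounds, assume $\log\mathcal N_\infty(\mathcal F,\cdot)\le H$. We build nested partitions in two ways and apply Theorem 5.

*Enlarging the radii.* For each $k\in\mathbb Z$, take a minimal $2^{-k}$-net, and link each of its points to a nearest point of the previous net. Let $f\in\mathcal F$ and $K\ge k$. The level-$k$ ancestor of a level-$K$ point nearest to $f$ lies within $2^{1-k}$ of $f$.

The nets are finite, so a diagonal extraction as $K\to\infty$ gives one branch whose level-$k$ point lies within $2^{1-k}$ of $f$ for every $k$. Fix such a branch for each $f$. For $\varepsilon\in[2^{1-k},2^{2-k})$, partition $\mathcal F$ according to the level-$k$ point of the branch. This shows that the nested entropy is at most $H(\cdot/4)$.

*Intersecting partitions.* By Lemma 1 we may assume $H\ge1$. Fix $\tau\in[0,1)$. For $i\ge0$, let $\mathcal R_i$ be a partition induced by a minimal net at the smallest scale where $H\le e^{i+\tau}$. If there is no such scale, let $\mathcal R_i$ be trivial.

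Put $i(\varepsilon)=\lceil\log H(\varepsilon)-\tau\rceil$, and let $\mathcal P_\varepsilon$ be the common refinement of $\mathcal R_0,\dots,\mathcal R_{i(\varepsilon)}$. Its cells have diameter at most $2\varepsilon$. The nested entropy is thus at most the profile
$$H_\tau(\varepsilon)=\frac e{e-1}\,e^{i(\varepsilon)+\tau}.$$

Let $\tau$ range over $\{0,1/n,\dots,(n-1)/n\}$. The numbers $i(\varepsilon)+\tau-\log H(\varepsilon)$ then fall one in each interval $[l/n,(l+1)/n)$, $0\le l<n$. Hence the average of the $H_\tau$ is at most $e^{1+1/n}H$. By Lemma 1,
$$\min_\tau\Psi_T(H_\tau)\le\Psi_T(e^{1+1/n}H)\le e^{1/n}\Psi_T(eH).$$
Apply Theorem 5 to these $n$ profiles, let $T\to\infty$, and then let $n\to\infty$.

Finally, Lemma 1 gives $\Psi_T(eH)\le e\Psi_T(H)$. If $H(\varepsilon/2)/H(\varepsilon)\to1$, then for every $c>1$ we have $H(\cdot/4)\le cH+c'$ for some $c'$, and Lemma 1 gives the last claim. $\blacksquare$

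### A.4 Evaluation of $\Psi_T$ for standard profiles

By Lemma 1, asymptotically equivalent profiles have asymptotically equivalent values of $\Psi_T$. Below, $\kappa>0$ is arbitrarily small and $M$ is arbitrarily large. Each test function is zero outside the stated interval.

**Logarithmic growth.** Taking $\gamma=T^{-1/2}$ in (4) gives $2H(\gamma)+O(\sqrt{H(\gamma)})$. Conversely, take $\gamma=T^{-1/2}\log^qT$ and $u=(1-\kappa)H(\gamma)/(T\gamma)$ on $(0,\gamma]$. Then $\psi(u)\le u^2=o(H(\gamma)/T)$, so $u$ is admissible for large $T$. In both cases $H(\gamma)\sim A(\frac12\log T)^q$.

**The case $p<2$.** Let $\gamma=(2A/T)^{1/(p+2)}$ and write $u(\gamma s)=\gamma z(s)$. The objective becomes $T\gamma^2\cdot2\int z$, and (2) becomes
$$2\gamma^{-2}\psi(\gamma z(s))+2\int_s^\infty z\le s^{-p}.$$
By (6), $\Psi_T\le c_pT\gamma^2$. Conversely, if $z$ is feasible for $c_p$, then $(1-\kappa)\min\{z,M\}$ satisfies this constraint once $\gamma$ is small enough.

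**The case $p=2$.** Taking $\gamma=T^{-1/4}$ in (4) gives $\frac12\sqrt{2AT}\log T+O(\sqrt T)$. Conversely, take $u=(1-\kappa)\sqrt{2H/T}$ on $[T^{-1/2}\log T,\ T^{-1/4}/\log T]$. On this interval $u\to0$ uniformly and $H/T\ge AT^{-1/2}\log^2T$, while $\int u=O(T^{-1/2}\log T)$. So $u$ is admissible for large $T$, and $2T\int u\sim(1-\kappa)\frac12\sqrt{2AT}\log T$.

**The case $p>2$.** Every admissible $u$ is at most $\psi^{-1}(H/T)$. Integrating over level sets gives
$$
\int_0^\infty\psi^{-1}\bigl(H(\varepsilon)/T\bigr)\,d\varepsilon=(A/T)^{1/p}\int_0^1\psi(v)^{-1/p}\,dv .
$$
Conversely, take $u=(1-\kappa)\psi^{-1}(H/T)$ on $(0,MT^{-1/p}]$. There $\psi(u)\le(1-\kappa)H/T$ and $H/T\ge AM^{-p}$, while $\int u\to0$. So $u$ is admissible for large $T$.

**The constant $c_1$.** Let $\phi(k)=\mathrm{Ai}(-4^{-1/3}k)$, so that $\phi''=-k\phi/4$. This entire function has order $3/2$, and its zeros $\omega_1<\omega_2<\cdots$ are real, with $\omega_1=4^{1/3}\alpha$. For $k<\omega_1$, put $v=-2\phi'/\phi$ and $h=2v'$. The differential equation and Hadamard's factorization give
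$$
h=k+v^2=4\sum_{n\ge1}(\omega_n-k)^{-2}.
$$
Thus $h$ increases from $0$ to $\infty$ on $(-\infty,\omega_1)$, and $h'=1+vh$. Define
$$
s=\frac1h,\qquad z=\frac{h'}h=v+\frac1h,\qquad\rho=h-z^2=k-\frac{2v}h-\frac1{h^2}.
$$
The series shows that $0<z\le2/(\omega_1-k)$, so $\rho\to0$ as $k\to-\infty$. As $k\to\omega_1$ we have $v/h\to0$, so $\rho\to\omega_1$. Differentiation gives $d\rho/dk=2z^2/h$ and $ds/dk=-z/h$, hence $d\rho/ds=-2z$.

As a function of $s$, therefore, $z$ satisfies
$$z(s)^2+2\int_s^\infty z=\frac1s,\qquad 2\int_0^\infty z=\omega_1 .$$

It remains to show that $z$ is optimal. Let $\tilde z$ be feasible, and put $\tilde\rho(s)=2\int_s^\infty\tilde z$. Wherever $\tilde\rho>\rho$, the constraint forces $\tilde z<z$, so $\tilde\rho-\rho$ is increasing there. Since this difference tends to zero at infinity, it is never positive. Hence $c_1=\omega_1=4^{1/3}\alpha$. $\blacksquare$
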